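# Polynomial Experts and the First-Order Privacy-Utility Tradeoff for Diffusion Training at Bounded SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order in the dimension $d$, how well a differentially private algorithm can release the entire ideal diffusion denoiser. Error is the worst-case excess training loss, integrated over noise levels with the likelihood weighting. The data domain is arbitrary, provided that the signal-to-noise ratio (SNR) per coordinate is bounded. First, we prove a structure theorem: up to $\eta d$ nats, every model is dominated on every record by an average of experts, each a constant-degree polynomial image of a Gaussian. Second, we deduce that for every dataset size $n$, every $\varepsilon\ge1$ and $\delta=o(1)$, the optimal loss over all $(\varepsilon,\delta)$-private algorithms is within $o(d)$ of a covering radius. This radius is the least $\Delta$ such that the domain is covered by one divergence ball of radius $\Delta+\log n$ and $ne^{\varepsilon}$ divergence balls of radius $\Delta$. Finally, we evaluate the radius for product domains and the Euclidean ball. On the ball, for exponentially large datasets of rate below capacity, the tradeoff has a plateau: a budget proportional to $d$ is no better to first order than $\varepsilon=1$ until it crosses an explicit threshold. The results are information-theoretic, and our mechanisms are not computationally efficient.

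## I. Introduction

The training loss of a diffusion model [2] is minimized by the *ideal denoiser*, a softmax average of the training records. Trained models can reproduce those records [3], which motivates training under differential privacy (DP) [4]. Do and Alabi [1] asked for the optimal privacy-utility tradeoff of the ideal denoiser. They answered the question for one query and additive Gaussian noise, and showed that the worst-case sensitivity is already attained by two-record datasets.

A training algorithm releases the denoiser at all inputs and all noise levels. It need not add Gaussian noise, and it should benefit from more data. We ask for the optimal tradeoff in this setting, with no restriction on the algorithm or the architecture. We scale the smallest noise variance to $1$ and assume only that the domain $K$ lies in the ball of radius $\sqrt{Pd}$, with $P$ fixed. We make three contributions.

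- *Structure of arbitrary models* (Section III). For each $\eta>0$ there is one family of polynomial generators, each described by $d^{O_{P,\eta}(1)}$ bits, whose averages dominate every model on every record up to $\eta d$ nats (Theorem 1). This statement does not involve privacy.

- *The tradeoff on every such domain* (Sections IV and V). Call $\{x:\mathrm{KL}(\mathcal N(x,I)\|q)\le r\}$ a divergence ball of radius $r$. Let $\Delta^*$ be the least $\Delta$ such that one ball of radius $\Delta+\log n$ and $ne^\varepsilon$ balls of radius $\Delta$ cover $K$. For all $n$ and all $\varepsilon\ge1$, the minimax excess loss is $\Delta^*$ up to $O_P(d/\sqrt{\log\log d}+\delta d)$ (Theorem 2).

- *Explicit formulas* (Section VI). Let $\log n=Rd$, $\varepsilon=\kappa d$ and $\delta\to0$. Product domains such as $[0,1]^d$ have a single-letter formula. For the Euclidean ball, the loss per coordinate tends to
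$$\min\Big\{\big(\tfrac12\log(1+P)-R\big)_+,\ \tfrac12\log\big(1+Pe^{-2(R+\kappa)}\big)\Big\}.$$
For $0<R<\frac12\log(1+P)$, this is constant in $\kappa$ up to a positive threshold (Theorem 3).

The two kinds of ball correspond to two strategies. One fits a model slightly smaller than the dataset, which costs almost no privacy. The other quantizes each record with a public codebook and releases a noisy histogram.

The difficulty is to show that nothing else helps. Resampling one record, the usual route to a lower bound, only constrains balls of radius $\Delta+\log n$. It gives no reason for such a ball to break into $n$ balls of radius $\Delta$. Theorem 1 supplies this decomposition.

### A. Related Work

*Private diffusion models.* The closest work is [1], described above. Practical systems use DP-SGD [5]. Cheng, Kim and Park [6] account for the privacy of a sampler driven by a clipped empirical denoiser. Gao, Hung, Wu and Yu [7] study private score estimation and obtain nearly minimax nonparametric sampling rates. Without privacy, Biroli et al. [8] locate the collapse of the ideal denoiser onto its training set, also in the regime $\log n\asymp d$. These works do not give the minimax training loss in high dimension.

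*Geometry of private mechanisms.* Packing and covering arguments are standard in DP [9], [10]. Our mechanisms use known tools: the exponential mechanism [11] over small synthetic datasets [12], and a histogram with asymmetric noise, in the spirit of optimized unary encoding [13].

*Decompositions of measures.* Eldan [14] decomposes measures of low gradient complexity into nearly Gaussian or nearly product pieces. Austin [15] decomposes general measures on product spaces into concentrated pieces. We need pieces with short descriptions, with no complexity assumption and no constant-factor loss. We use the known fact that Langevin and Glauber dynamics become locally stationary without mixing [16], [17]. Moreau envelopes were combined with Langevin dynamics in [18], and Wasserstein continuity of entropy was used for converses in [19].

*Information and estimation.* The link between integrated denoising error and relative entropy is classical [20], [21]. It underlies the variational training objective [22]. The single-letter function in Section VI is that of Witsenhausen and Wyner [23].

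## II. Releasing the Whole Denoiser

Logarithms are natural and $d\ge3$. The letters $C,c$ denote positive constants that depend only on $P$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, let $\gamma_x=\gamma(\cdot-x)$, and let $Z\sim\gamma$. Differential entropy is $h$.

### A. The ideal denoiser and the training loss

Let $\Omega=\{x:|x|^2\le Pd\}$, and let $K\subset\Omega$ be a nonempty public Borel set. For $D=(x_1,\dots,x_n)\in K^n$, draw $X$ uniformly from $D$. Put $Y_s=sX+B_s$ for $0\le s\le1$, where $B$ is a Brownian motion. Thus $Y_s/s$ is a record with noise of variance $1/s$. The ideal denoiser is
$$m_s(y;D)=\frac{\sum_i x_i\,e^{\langle x_i,y\rangle-s|x_i|^2/2}}{\sum_i e^{\langle x_i,y\rangle-s|x_i|^2/2}}.$$
A model is any measurable map $(s,y)\mapsto\hat m_s(y)$. Its excess training loss is
$$\mathcal E(\hat m;D)=\frac12\int_0^1\mathbb E\,|\hat m_s(Y_s)-m_s(Y_s;D)|^2\,ds .$$

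A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr(M(D)\in A)\le e^\varepsilon\Pr(M(D')\in A)+\delta$ for all events $A$ and all $D,D'$ that differ in one record. We study
$$\mathcal L(K,n,\varepsilon,\delta)=\inf_{M\ (\varepsilon,\delta)\text{-DP}}\ \sup_{D\in K^n}\mathbb E\,\mathcal E(M(D);D).$$

### B. From denoisers to densities

Write $p_D=\frac1n\sum_i\gamma_{x_i}$.

**Lemma 1** ([20], [21]). *Every model $\hat m$ determines a density $q$ with $\mathrm{KL}(p_D\|q)\le\mathcal E(\hat m;D)$ for all $D$. Every positive density $q$ determines a model for which equality holds for all $D$.*

*Proof.* The process $Y$ has drift $m_s(\cdot\,;D)$, and its law has density $(p_D/\gamma)(Y_1)$ with respect to Wiener measure. Given $\hat m$, project its values onto $\Omega$, which does not increase the loss. Let $q$ be the time-one law of the diffusion from $0$ with this bounded drift. Girsanov's theorem and data processing give the first claim.

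Given $q$, consider the path law with density $(q/\gamma)(Y_1)$. Its drift is $\hat m_s(y)=\nabla_y\log\mathbb E(q/\gamma)(y+B_{1-s})$. The relative entropy between the two path laws is $\mathrm{KL}(p_D\|q)$, and by Girsanov's theorem it is also $\mathcal E(\hat m;D)$. ∎

We may therefore assume that mechanisms output densities and pay $\mathrm{KL}(p_D\|q)$.

### C. Divergence balls

Define the loss of $q$ on one record, and the associated balls, by
$$\ell(x,q)=\mathrm{KL}(\gamma_x\|q),\qquad \mathsf B(q,r)=\{x:\ell(x,q)\le r\}.$$
Note that $\ell(x,\gamma)\le Pd/2$ on $\Omega$. Since $\ell(x_i,p_D)\le\log n$,
$$\mathrm{KL}(p_D\|q)=\frac1n\sum_i\big[\ell(x_i,q)-\ell(x_i,p_D)\big]\ \ge\ \frac1n\sum_i\ell(x_i,q)-\log n. \tag{1}$$

The map $q\mapsto e^{-\ell(x,q)}$ is a multiple of a geometric mean, hence concave:
$$e^{-\ell(x,\sum_jw_jq_j)}\ge\sum_jw_je^{-\ell(x,q_j)}. \tag{2}$$
In particular, $j$ balls can be *merged* into one by averaging their centers, at a cost of $\log j$ in the radius.

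We also use the following continuity property:
$$q\ge\gamma/6\quad\Longrightarrow\quad \ell(\cdot,q)\text{ is }Cd\text{-Lipschitz on }\Omega. \tag{3}$$
Indeed, $g=-\log q$ satisfies $g(y)\le Cd+|y|^2/2$ and $g_-^2\le q$. So $\mathbb Eg(x+Z)^2\le Cd^2$, and $\nabla_x\ell(x,q)=\mathbb E[Zg(x+Z)]$ has norm at most $Cd$.

Fix a $1/d$-net $K_0\subset K$ with $\log|K_0|\le Cd\log d$.

## III. From an Arbitrary Model to Polynomial Experts

Write $\mathrm{FI}(\alpha\|\beta)=\int|\nabla\log(\alpha/\beta)|^2\alpha$ and $\mathrm{FI}(\alpha)=\int|\nabla\log\alpha|^2\alpha$. Let $W_2$ be the quadratic Wasserstein distance. We use these standard facts for laws with finite second moments [24], [25].

- **(F1)** The log-Sobolev and Talagrand inequalities: if $\beta=\mathcal N(x,vI)$, then $W_2^2(\alpha,\beta)\le2v\,\mathrm{KL}(\alpha\|\beta)\le v^2\,\mathrm{FI}(\alpha\|\beta)$.
- **(F2)** The HWI inequality: $h(\beta)\le h(\alpha)+W_2(\alpha,\beta)\sqrt{\mathrm{FI}(\alpha)}$. Also $\mathrm{FI}(\mu*\gamma)\le d$ for every $\mu$.
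- **(F3)** If $\alpha_t,\beta_t$ are the convolutions of $\alpha,\beta$ with $\mathcal N(0,tI)$, then $\frac{d}{dt}\mathrm{KL}(\alpha_t\|\beta_t)=-\frac12\mathrm{FI}(\alpha_t\|\beta_t)$ and $\mathrm{KL}(\alpha_t\|\beta_t)\le W_2^2(\alpha,\beta)/(2t)$.
- **(F4)** If $\log\rho$ is smooth with bounded Hessian, the Langevin diffusion $dV_s=\nabla\log\rho(V_s)\,ds+\sqrt2\,dB_s$ preserves $\rho$. From any starting point, its law $\nu_s$ satisfies $\frac{d}{ds}\mathrm{KL}(\nu_s\|\rho)=-\mathrm{FI}(\nu_s\|\rho)$ for $s>0$.

### A. A nearby density with a Lipschitz score

The Jacobian of an ideal denoiser can have norm of order $d$. Regularizing it to norm $1/\lambda$ costs $O(\lambda d)$ in relative entropy, which is just too much for our purposes. At a suitable scale, however, the cost is a small fraction of $\lambda d$.

**Lemma 2.** *Let $\mu$ be a finitely supported law on $\Omega$, let $p_t=\mu*\mathcal N(0,(1+t)I)$, and let $J\ge2$ be an integer. There are $t\in[2^{-J-2}/J,\,1/J]$ and a smooth positive density $\rho$ such that $\nabla\log\rho$ is $(1/t)$-Lipschitz and*
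$$\mathrm{KL}(\rho\|p_t)\le\frac{Pd}J,\qquad \mathrm{FI}(\rho\|p_t)\le\frac{8Pd}J,\qquad \int|y|^2\rho+\mathrm{FI}(\rho)\le Cd .$$

*Proof.* The function $\phi=\log(p_0/\gamma)$ is convex, and its gradient lies in $\Omega$. Let $\phi^*$ be its convex conjugate. Its Moreau envelope is
$$\phi_\lambda(y)=\sup_{v\in\Omega}\big\{\langle v,y\rangle-\phi^*(v)-\lambda|v|^2/2\big\}.$$
For $\lambda>0$, the gradient of $\phi_\lambda$ lies in $\Omega$ and is $(1/\lambda)$-Lipschitz. The formula shows that $\phi_\lambda(y)$ is convex in $\lambda\ge0$, that $\phi_0=\phi$, and that $\phi-\lambda Pd/2\le\phi_\lambda\le\phi$.

Put $A(\lambda)=\log\int e^{\phi_\lambda}\gamma$ and $\rho_\lambda=e^{\phi_\lambda-A(\lambda)}\gamma$. Convexity in $\lambda$ gives $\phi_\lambda-\phi\le\phi_{2\lambda}-\phi_\lambda$. By Jensen's inequality,
$$\mathrm{KL}(\rho_\lambda\|p_0)\le\int(\phi_{2\lambda}-\phi_\lambda)\rho_\lambda-A(\lambda)\le A(2\lambda)-2A(\lambda)=2\lambda\Big[\frac{A(2\lambda)}{2\lambda}-\frac{A(\lambda)}{\lambda}\Big].$$
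The brackets telescope over $\lambda=2^{-j}/J$, $1\le j\le J$. Their sum is at most $Pd/2$, because $A(\lambda)/\lambda\in[-Pd/2,0]$. So one of these scales satisfies
$$\mathrm{KL}(\rho_\lambda\|p_0)\le\lambda Pd/J .$$

By (F3), there is $t\in[\lambda/4,\lambda/2]$ such that $\rho=\rho_\lambda*\mathcal N(0,tI)$ satisfies the first two bounds.

We have $\nabla^2\log\rho(y)=\Sigma_y/t^2-I/t$, where $\Sigma_y$ is the covariance of the density proportional to $\rho_\lambda(z)e^{-|z-y|^2/(2t)}$. This density is strongly log-concave with parameter at least $1/t-1/\lambda\ge1/(2t)$. The Brascamp–Lieb inequality gives $0\preceq\Sigma_y\preceq2tI$, which proves the Lipschitz bound.

Finally, $\mathrm{FI}(\rho_\lambda\|\gamma)\le Pd$, so (F1) bounds the second moment. The bound on $\mathrm{FI}(\rho)$ follows from that on $\mathrm{FI}(\rho\|p_t)$ and from $|\nabla\log p_t(y)|\le|y|+\sqrt{Pd}$. ∎

### B. A decomposition that loses little information

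Fix $J\ge2$. Put $\tau=J^{-1/2}$ and $m=\lceil\exp\exp(C_0J)\rceil$, where $C_0$ is a large constant depending only on $P$.

Consider the polynomial maps $F:\mathbb R^{md}\to\mathbb R^d$ of degree at most $m$, with the Gaussian $L^2$ norm. They form a space of dimension at most $d(md+1)^m$. Take a minimal $\sqrt{d/J}$-net of its ball of radius $2\sqrt{(P+1)d}$. Let $\mathcal F_J$ consist of the densities of $F(\xi)+\sqrt\tau Z$, where $F$ is in the net and $\xi$ is an independent standard Gaussian. We call these densities *experts*. The volume bound gives
$$\log|\mathcal F_J|\le d(md+1)^m\log(CJ). \tag{4}$$

**Lemma 3.** *For every finitely supported law $\mu$ on $\Omega$, there are random variables $U,X$ and experts $f_U\in\mathcal F_J$ such that*
$$\mathbb E\,\mathrm{KL}(\mu_U\|\mu)+\mathbb E\,\ell(X,f_U)\le I(X;X+Z)+Cd/\sqrt J .$$
*Here $\mu_U$ is the law of $X$ given $U$, and $Z$ is independent of $(U,X)$.*

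The law of $X$ need not be $\mu$. This freedom lets us run the dynamics of the regularized density in place of the original one.

*Proof.* Take $t$ and $\rho$ from Lemma 2, and put $L=1/t\le e^{CJ}$. Run the Langevin diffusion for $\rho$ from $V_0=U\sim\rho$. Let $\nu_{u,s}$ be the law of $V_s$ given $U=u$.

*Step 1: local stationarity.* If $V_0=u$, the process $V_s+(1-s)(u'-u)$ starts at $u'$ and equals $V_1$ at time one. Its drift differs from the Langevin drift at its own position by at most $(1+L)|u-u'|$. Girsanov's theorem gives
$$\mathrm{KL}(\nu_{u,1}\|\nu_{u',1})\le(1+L)^2|u-u'|^2/4 .$$
Average over independent $u,u'\sim\rho$. By convexity, $\mathbb E\,\mathrm{KL}(\nu_{U,1}\|\rho)\le CL^2d$.

By (F4), there is a deterministic time $T\in[1,1+CJL^2]$ with $\mathbb E\,\mathrm{FI}(\nu_{U,T}\|\rho)\le d/J$. Write $Y=V_T$ and $\nu_u=\nu_{u,T}$. Since $Y\sim\rho$, Lemma 2 and the triangle inequality give
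$$\mathbb E\,\mathrm{FI}(\nu_U\|p_t)\le Cd/J,\qquad \mathbb E\,\mathrm{FI}(\nu_U)\le Cd. \tag{5}$$

*Step 2: each piece is nearly a Gaussian convolution.* Let $\varphi$ be the density of $\mathcal N(0,(1+t)I)$. Given $(U,Y)$, draw $X=x$ with probability $\mu(x)\varphi(Y-x)/p_t(Y)$. This kernel maps $p_t$ to $\mu$ and $\nu_u$ to $\mu_u$. By data processing,
$$\mathbb E\,\mathrm{KL}(\mu_U\|\mu)\le\mathbb E\,\mathrm{KL}(\nu_U\|p_t)=I(U;Y)+\mathrm{KL}(\rho\|p_t). \tag{6}$$

Given $(U,X)=(u,x)$, the density of $Y$ is proportional to $\varphi(y-x)\,\nu_u(y)/p_t(y)$. Its Fisher information relative to $\varphi(\cdot-x)$ therefore has mean $\mathbb E\,\mathrm{FI}(\nu_U\|p_t)$. Apply (F1) conditionally, and use (5) and $t\le1/J$. We obtain a coupling with $Z\sim\gamma$, independent of $(U,X)$, such that
$$\mathbb E|Y-X-Z|^2\le Cd/J. \tag{7}$$

Now apply (F2) twice, the second time conditionally on $U$ and with (5):
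$$h(Y)\le h(X+Z)+Cd/\sqrt J,\qquad h(X+Z\mid U)\le h(Y\mid U)+Cd/\sqrt J .$$
Together with (6), these give
$$\mathbb E\,\mathrm{KL}(\mu_U\|\mu)\le I(U;X+Z)+Cd/\sqrt J. \tag{8}$$

*Step 3: each piece has a short description.* Approximate $V$ by the Euler scheme with $m$ steps of length $a=T/m\le1$. By stationarity and $\mathrm{FI}(\rho)\le Cd$, the process moves by at most $C\sqrt{ad}$ in $L^2$ during one step. So the $L^2$ errors satisfy
$$e_{j+1}\le(1+La)e_j+CLa\sqrt{ad},$$
and $e_m\le Ce^{LT}\sqrt{Td/m}$.

Given $U=u$, the last Euler iterate is $G_u(\xi)$, where $\xi\in\mathbb R^{md}$ collects the normalized Brownian increments. The map $G_u$ is $\Lambda$-Lipschitz with $\Lambda=\sqrt{2T}e^{LT}$. Its Jacobian has $d$ rows, so its Hermite components $G_{u,j}$ satisfy
$$\sum_j j\,\|G_{u,j}\|_2^2=\mathbb E\|\nabla G_u(\xi)\|_{\rm HS}^2\le\Lambda^2d .$$
Truncation at degree $m$ thus has squared error at most $\Lambda^2d/m$. Since $LT\le e^{CJ}$, both this error and $e_m^2$ are at most $d/J$ when $C_0$ is large.

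Let $\alpha_u$ be the law of $X+\sqrt{1-\tau}Z$ given $U=u$. By (7) and $\tau^2=1/J$, its squared $W_2$ distance to the law of the truncated polynomial is at most $Cd/J$ on average over $u$.

The second moment of $\alpha_u$ is at most $(P+1)d$. If the polynomial has norm above $2\sqrt{(P+1)d}$, replace it by $0$, which is closer to $\alpha_u$. Then round to the net, and let $f_u$ be the resulting expert. Since $\alpha_u*\mathcal N(0,\tau I)=\mu_u*\gamma$, (F3) gives
$$\mathbb E\,\mathrm{KL}(\mu_U*\gamma\|f_U)\le \frac{Cd}{J\tau}=\frac{Cd}{\sqrt J}. \tag{9}$$

*Step 4: conclusion.* We have
$$\mathbb E\,\ell(X,f_U)=I(X;X+Z\mid U)+\mathbb E\,\mathrm{KL}(\mu_U*\gamma\|f_U).$$
Add (8), and use (9) and the chain rule $I(U;X+Z)+I(X;X+Z\mid U)=I(X;X+Z)$. ∎

### C. The structure theorem

**Theorem 1** (Domination by polynomial experts). *Let $0<\eta<1$ and $k=\lceil\exp\exp(C/\eta^2)\rceil$. There is a family $\mathcal F$ of densities, depending only on $(d,P,\eta)$, with $\log|\mathcal F|\le d^k$. Each is the law of a polynomial map of degree at most $k$ in at most $kd$ standard Gaussians. For every density $q$ on $\mathbb R^d$, there is a probability vector $w$ on $\mathcal F$ such that*
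$$e^{-\ell(x,q)}\le e^{\eta d}\sum_{f\in\mathcal F}w_f\,e^{-\ell(x,f)}\qquad\text{for all }x\in\Omega. \tag{10}$$

By (2), the mixture $\sum_f w_ff$ matches $q$ on every record up to $\eta d$. Inequality (10) is stronger. It scores each expert separately on the whole noise distribution of a record, so experts cannot share that distribution among themselves.

*Proof.* Take $\mathcal F=\mathcal F_J$ with $J=\lceil C/\eta^2\rceil$, so that the error in Lemma 3 is at most $\eta d$. The size bound follows from (4).

Points with $\ell(x,q)=\infty$ satisfy (10) trivially. Let $S\subset\Omega$ be a finite set of other points, and let $\mu$ be a law on $S$. Since $I(X;X+Z)\le\mathbb E\,\ell(X,q)$, Lemma 3 yields a value $u$ with
$$\mathrm{KL}(\mu_u\|\mu)+\int\big[\ell(x,f_u)-\ell(x,q)\big]\,\mu_u(dx)\le\eta d .$$
The Gibbs variational principle then gives
$$\int e^{\ell(x,q)-\ell(x,f_u)}\mu(dx)\ge e^{-\eta d}.$$
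Such an expert exists for every $\mu$. By the minimax theorem, some $w$ satisfies (10) on $S$. For each $x$, the admissible $w$ form a closed subset of the simplex, so compactness gives one $w$ for all $x$. ∎

## IV. The Covering Primal and Its Dual

For $\varepsilon\ge0$, let $\Delta^*=\Delta^*(K,n,\varepsilon)$ be the infimum of all $\Delta\ge0$ for which there are densities $q_0,\dots,q_N$ with
$$K\subset\mathsf B(q_0,\Delta+\log n)\ \cup\ \bigcup_{j=1}^N\mathsf B(q_j,\Delta),\qquad N=\lfloor ne^\varepsilon\rfloor. \tag{P}$$
Taking $q_0=\gamma$ shows that $\Delta^*\le(Pd/2-\log n)_+$. The dual object is a prior that no ball explains well.

**Lemma 4** (Dual certificate). *There is $C_1=C_1(P)$ such that, if $0\le\Delta<\Delta^*-C_1\log d$, then some law $\pi$ on $K_0$ satisfies, for every density $q$,*
$$n\int e^{\Delta-\ell(x,q)}\,\pi(dx)\le1,\qquad ne^\varepsilon\int_{\mathsf B(q,\Delta)}e^{\Delta-\ell(x,q)}\,\pi(dx)\le1. \tag{D}$$

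*Proof.* Suppose that no such $\pi$ exists. By compactness of the simplex, finitely many of the constraints are already infeasible. The minimax theorem gives a convex combination of their integrands that is at least $1$ on $K_0$. Hence there are finitely supported laws $\alpha,\beta$ on densities such that each $x\in K_0$ satisfies
$$\mathbb E_{q\sim\alpha}\,e^{\Delta-\ell(x,q)}\ge\frac1{2n}\qquad\text{or}\qquad \mathbb E_{q\sim\beta}\big[e^{\Delta-\ell(x,q)}\mathbf 1\{\ell(x,q)\le\Delta\}\big]\ge\frac1{4N}.$$

In the first case, (2) places $x$ in the ball of radius $\Delta+\log(2n)$ around the mean of $\alpha$.

In the second case, group the densities by $i=\lfloor\Delta-\ell(x,q)\rfloor$. Some integer $i\in[0,\Delta]$ satisfies
$$\beta\{q:\ell(x,q)\le\Delta-i\}\ge\frac{e^{-i}}{4e(\Delta+1)N}.$$
Let $r=\lceil4e(\Delta+1)\log(2|K_0|)\rceil$. For each $j\le N$ and each integer $i\in[0,\Delta]$, average $r\lceil e^i\rceil$ independent draws from $\beta$. Let $q_j$ be the uniform mixture of these averages over $i$.

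With probability at least $1-1/(2|K_0|)$, one of the draws at the level $i$ chosen for $x$ has $\ell(x,q)\le\Delta-i$. The corresponding $q_j$ then satisfies
$$\ell(x,q_j)\le\Delta-i+\log\big((\Delta+1)r\lceil e^i\rceil\big)\le\Delta+C\log d .$$
By a union bound, some outcome covers all of $K_0$. Average every center with $\gamma$, and use (3) to extend the cover to $K$. This gives $\Delta^*\le\Delta+C\log d$, a contradiction when $C_1$ is large. ∎

## V. The Optimal Tradeoff

**Theorem 2** (Covering formula). *For every $P>0$ there is $C$ such that, for all $d\ge3$, nonempty Borel $K\subset\Omega$, $n\ge1$, $\varepsilon\ge1$ and $\delta\in[0,1]$,*
$$\Delta^*-\frac{Cd}{\sqrt{\log\log d}}-\frac{\delta Pd}2\ \le\ \mathcal L(K,n,\varepsilon,\delta)\ \le\ \Delta^*+Cd^{2/3}.$$
*The upper bound is achieved with $\delta=0$.*

*Proof of the lower bound.* We may assume that $d$ is large. Apply Theorem 1 with $\eta=C_2/\sqrt{\log\log d}$, where $C_2$ is large enough that $k\le e^{\sqrt{\log d}}$. Then $\log|\mathcal F|\le e^{\sqrt d}$.

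Put $\Delta=\Delta^*-2C_1\log d$. There is nothing to prove unless $\Delta\ge2\eta d$. In that case $\Delta+\log n\le Pd/2$. Take $\pi$ from Lemma 4 and draw the records independently from $\pi$.

Let $q$ be the output of an $(\varepsilon,\delta)$-DP mechanism. Let $w=w(q)$ be the probability vector of least Euclidean norm that satisfies (10) on $K_0$. Split the score of each expert into two parts:
$$a_f(x)=e^{\Delta-\ell(x,f)}\mathbf 1\{\ell(x,f)>\Delta\},\qquad b_f(x)=e^{\Delta-\ell(x,f)}\mathbf 1\{\ell(x,f)\le\Delta\}.$$
Let $i$ be a uniform index, and put $H=\Delta+\log n-2\eta d$. If $\ell(x_i,q)\le H$, then (10) implies
$$\sum_fw_fa_f(x_i)\ge\frac{e^{\eta d}}{2n}\qquad\text{or}\qquad\sum_fw_fb_f(x_i)\ge\frac{e^{\eta d}}{2n}. \tag{11}$$

The first event is rare because $\mathcal F$ is small. We have $0\le a_f\le1$, and $n\int a_f\,d\pi\le1$ by (D). Thus $\mathbb E\exp\sum_ja_f(x_j)\le e^{e-1}$, and
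$$\mathbb E\max_{f\in\mathcal F}\sum_{j=1}^na_f(x_j)\le\log|\mathcal F|+2 .$$
By Markov's inequality, the first event has probability at most $2e^{-\eta d}(e^{\sqrt d}+2)$. This holds however $w$ depends on the data.

The second event is rare because of privacy. Suppose that the mechanism is run with $x_i$ replaced by an independent copy. Then $w$ is independent of $x_i$, so (D) and Markov's inequality bound the probability of the event by $2e^{-\eta d-\varepsilon}$. For the actual run, it is therefore at most $2e^{-\eta d}+\delta$.

Hence $\Pr(\ell(x_i,q)\le H)\le\delta+1/d$. Since $\ell\ge0$ and $0\le H\le Pd/2$,
$$\mathbb E\,\ell(x_i,q)\ge H-(\delta+1/d)Pd/2 .$$
Now apply (1). ∎

*Proof of the upper bound.* Round every record to $K_0$. Our output will satisfy $q\ge\gamma/6$, and
$$\mathrm{KL}(p_D\|q)=\frac1n\sum_i\ell(x_i,q)-h(p_D)+h(\gamma).$$
By (3) and (F2), rounding changes this by at most $C$. So assume that $K=K_0$.

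Fix a cover (P) with $\Delta=\Delta^*+1$. If $\varepsilon<1+4\log d$, merge the small balls with one another and then with the large ball. This increases $\Delta$ by at most $C\log d$ and leaves only a large ball.

Let $K_1$ be the part of $K$ in the large ball, and let $K_2=K\setminus K_1$. Write $p_D=p^{(1)}+p^{(2)}$ accordingly, with masses $\theta_1+\theta_2=1$. We construct densities $q^{(1)},q^{(2)}$ with
$$\mathbb E\int p^{(j)}\log\frac{p^{(j)}}{q^{(j)}}\le\theta_j\Delta+Cd^{2/3},\qquad j=1,2, \tag{12}$$
using privacy budgets $1$ and $\varepsilon-1$. If $K_j$ is empty, take $q^{(j)}=\gamma$. The mechanism outputs $(q^{(1)}+q^{(2)})/2$, and the log-sum inequality gives the theorem.

*The large ball.* By the redundancy–capacity theorem [26], $\max_{x\in K_1}\ell(x,q)$ is minimized by a mixture of the $\gamma_x$, $x\in K_1$. So assume that $q_0$ is such a mixture. For $x\in K_1$, the function $\log(\gamma_x/q_0)$ is then $2\sqrt{Pd}$-Lipschitz, and its mean under $\gamma_x$ is at most $\Delta+\log n$. Define
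$$b=ne^{\Delta+d^{2/3}}q_0,\qquad \tilde p=\frac1n\sum_{i:\,x_i\in K_1}\min(\gamma_{x_i},b).$$
Gaussian concentration gives $\int(p^{(1)}-\tilde p)\le e^{-cd^{1/3}}$. Hence $p^{(1)}\le2\tilde p$ outside a set of $p^{(1)}$-mass at most $2e^{-cd^{1/3}}$.

Let $r=\lfloor n/d^3\rfloor$. For $S\in K^r$, put $q_S=(q_0+\gamma+p_S)/3$, with $p_S=\gamma$ if $r=0$.

To see that a good $S$ exists, sample it from $D$ with replacement and fix $y$. If $r\tilde p(y)\ge d\,b(y)$, the Chernoff bound gives $p_S(y)\ge\tilde p(y)/2$ with probability at least $1-e^{-d/8}$. Otherwise $\tilde p(y)\le2d^4b(y)/n$; for $r=0$ this follows from $\tilde p\le b$. Thus, outside a set of pairs $(S,y)$ of mass at most $Ce^{-cd^{1/3}}$,
$$p^{(1)}(y)\le12\,d^4e^{\Delta+d^{2/3}}q_S(y).$$
On the exceptional set, use $\log(p^{(1)}/q_S)\le\log3+\sqrt{Pd}\,|y|$ and Cauchy–Schwarz. It follows that some $q_S$ satisfies the bound in (12).

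Now select $S\in K^r$ by the $1$-DP exponential mechanism [11], with loss $\sum_{i:\,x_i\in K_1}\ell(x_i,q_S)$. Up to a term independent of $S$, this loss is $n$ times the integral in (12). Its sensitivity is at most $Cd$. For $r\ge1$, the expected excess loss is at most $Cd(r\log|K|+1)\le Cn$. For $r=0$, there is only one candidate. So $q^{(1)}=q_S$ satisfies (12).

*The small balls.* Assign each point of $K_2$ to a small ball containing it. Let $c_j$ count the records assigned to ball $j$. Put $a=\varepsilon-1-2\log d\ge2\log d$. Draw independent integers $\zeta_j$ with
$$\Pr(\zeta_j=z)\propto\begin{cases}e^{-az},&z\ge0,\\ d^{-2|z|},&z<0.\end{cases}$$
Replacing a record raises at most one count by one and lowers at most one count by one. The likelihood ratio of $(c_j+\zeta_j)_j$ is therefore at most $e^ad^2=e^{\varepsilon-1}$.

Set
$$\hat c_j=(c_j+\zeta_j)_+,\qquad \hat n=\sum_j\hat c_j,\qquad q^{(2)}=\frac{n\gamma+\sum_j\hat c_jq_j}{n+\hat n}.$$
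We have $\mathbb E\hat n\le n+2Ne^{-a}\le Cd^2n$ and $\Pr(\zeta_j<0)\le2/d^2$.

For a record $x_i$ assigned to ball $j$, let $q_i'=q_j$ if $\zeta_j\ge0$, and $q_i'=\gamma$ otherwise. Then $(n+\hat n)q^{(2)}\ge\sum_{i:\,x_i\in K_2}q_i'$. The log-sum inequality gives
$$\int p^{(2)}\log\frac{p^{(2)}}{q^{(2)}}\le\frac1n\sum_{i:\,x_i\in K_2}\ell(x_i,q_i')+\log\Big(1+\frac{\hat n}n\Big).$$
The expectation of the right side is at most $\theta_2\Delta+C\log d$, which proves (12). ∎

The next two statements concern sequences with $d\to\infty$ and $P$ fixed.

**Corollary 1** (Sublinear budgets). *Let $\mathsf C(K)=\inf_q\sup_{x\in K}\ell(x,q)$, the capacity of the Gaussian channel with inputs in $K$. If $1\le\varepsilon=o(d)$ and $\delta=o(1)$, then*
$$\mathcal L=(\mathsf C(K)-\log n)_++o(d).$$

*Proof.* Using only the large ball gives $\Delta^*\le(\mathsf C(K)-\log n)_+$. Merging all the balls gives $\mathsf C(K)\le\Delta^*+\log n+\varepsilon+\log2$. ∎

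**Corollary 2** (Rényi DP and zCDP). *Let $1\le\varepsilon=O(d)$ and fix $\alpha>1$. The minimax loss is $\Delta^*(K,n,\varepsilon)+o(d)$ under $(\alpha,\varepsilon)$-Rényi DP, and also under $\varepsilon$-zCDP.*

*Proof.* Pure $\varepsilon$-DP implies both notions. They imply $(\varepsilon+s,1/d)$-DP with $s=(\log d)/(\alpha-1)$ and $s=2\sqrt{\varepsilon\log d}$, respectively [27], [28]. In both cases $s=o(d)$. Merging small balls in groups of at most $3e^s$ gives $\Delta^*(K,n,\varepsilon)\le\Delta^*(K,n,\varepsilon+s)+s+\log3$. ∎

## VI. Product Domains and the Ball: Exact Limits

For a law $\pi$ on $\mathbb R$, let $X\sim\pi$, and let $Z\sim\mathcal N(0,1)$ be independent of $(U,X)$. Define
$$\Psi_\pi(r)=\inf\{I(X;X+Z\mid U):\ I(X;U)\le r\}.$$
This function is convex by time sharing. It is continuous on $[0,\infty)$, because $\Psi_\pi(0)-r\le\Psi_\pi(r)\le\Psi_\pi(0)$.

**Theorem 3** (Explicit tradeoffs). *Let $d\to\infty$ with $(\log n)/d\to R$, $\varepsilon/d\to\kappa$, $\varepsilon\ge1$ and $\delta\to0$, where $R,\kappa\in[0,\infty)$.*

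*(a) If $K=\mathcal X^d$ for a fixed nonempty compact $\mathcal X\subset\mathbb R$, then*
$$\frac{\mathcal L}d\to\sup_\pi\ \min\big\{(\Psi_\pi(0)-R)_+,\ \Psi_\pi(R+\kappa)\big\},$$
*where $\pi$ ranges over finitely supported laws on $\mathcal X$.*

*(b) If $K=\Omega$, then*
$$\frac{\mathcal L}d\to\min\Big\{\big(\tfrac12\log(1+P)-R\big)_+,\ \tfrac12\log\big(1+Pe^{-2(R+\kappa)}\big)\Big\}.$$

*Proof.* By Theorem 2, it suffices to compute the limit of $\Delta^*/d$.

*Lower bounds.* Let $X\sim\pi^{\otimes d}$. In (a), $\pi$ is finitely supported on $\mathcal X$. In (b), $\pi=\mathcal N(0,P')$ with $P'<P$. Fix a cover (P). For large $d$, either the large ball or the union of the small balls has probability at least $1/3$.

Let $X'$ have the law of $X$ conditioned on that event. Its relative entropy with respect to $\pi^{\otimes d}$ is at most $\log3$. In (a), Marton's inequality [29] couples $X$ and $X'$ with expected Hamming distance $O(\sqrt d)$. In (b), we use (F1). In both cases $\mathbb E|X-X'|^2=o(d)$. By (F2), replacing $X'$ by $X$ changes each mutual information below by $o(d)$.

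In the first case, $I(X';X'+Z)\le\Delta+\log n$. Hence $\Delta/d\ge\Psi_\pi(0)-R-o(1)$.

In the second case, let $U$ index a small ball containing $X'$. Then $I(X';X'+Z\mid U)\le\Delta$ and $I(X;U)\le\log n+\varepsilon$. As in [23], put $U_j=(U,X_1,\dots,X_{j-1})$. The chain rule gives
$$I(X;U)=\sum_jI(X_j;U_j),\qquad I(X;X+Z\mid U)\ge\sum_jI(X_j;X_j+Z_j\mid U_j).$$
Convexity of $\Psi_\pi$ yields $\Delta/d\ge\Psi_\pi(R+\kappa)-o(1)$.

This proves the lower bound in (a). For (b), the conditional entropy power inequality gives $\Psi_\pi(r)\ge\frac12\log(1+P'e^{-2r})$. Let $P'\to P$.

*Upper bounds.* Factors of $e^{o(d)}$ in the numbers of balls can be removed by merging.

For (b), note that
$$|x-z|^2\le vd\quad\Longrightarrow\quad\ell\big(x,\mathcal N(z,(1+v)I)\big)\le\tfrac d2\log(1+v).$$
Taking $z=0$ and $v=P$ gives the first term. By [30], $\Omega$ is covered by $e^{(R+\kappa)d+o(d)}$ Euclidean balls of squared radius $Pe^{-2(R+\kappa)}d$. This gives the second term.

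For (a), first let $\mathcal X$ be finite. There are polynomially many types $\pi$, and each type class can be covered in two ways.

- The $d$-fold product of $\pi*\mathcal N(0,1)$ has loss exactly $d\Psi_\pi(0)$ on the class.
- Take an optimal $U$ for $\Psi_\pi(R+\kappa)$, with at most $|\mathcal X|+1$ values. The type covering lemma [31] gives $e^{(R+\kappa)d+o(d)}$ sequences $u$ such that each $x$ in the class has, with one of them, a joint type within $o(1)$ of the law of $(X,U)$. For that $u$, the product of the laws of $X+Z$ given $U=u_j$ has loss $d\Psi_\pi(R+\kappa)+o(d)$ on $x$.

Use the better option for each type. All these centers are mixtures of the $\gamma_x$, $x\in\Omega$, so their losses are $2\sqrt{Pd}$-Lipschitz on $\Omega$. Replacing a compact $\mathcal X$ by a finite $\zeta$-net therefore changes the radius by at most $C\zeta d$. Let $\zeta\to0$. ∎

**Corollary 3** (Privacy plateau). *In Theorem 3(b), suppose that $0<R<\frac12\log(1+P)$, and put*
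$$\kappa_c=\frac12\log\frac{P}{1+P-e^{2R}}>0 .$$
*For $0\le\kappa\le\kappa_c$, the limiting loss is $\frac12\log(1+P)-R$, the same as for $\varepsilon=1$. For $\kappa>\kappa_c$, it is strictly decreasing in $\kappa$.*

*Proof.* The two terms in Theorem 3(b) are equal exactly at $\kappa=\kappa_c$. ∎

The threshold $\kappa_c$ diverges as $R$ approaches capacity.

## VII. Conclusion

At bounded SNR, with $\varepsilon\ge1$ and vanishing $\delta$, the first-order cost of privately releasing the ideal denoiser is a covering radius of the data domain. A small fitted mixture together with a noisy histogram of quantized records attains it. The converse rests on the fact that every model is dominated by experts with short descriptions. Broad experts cannot overfit a random dataset, and narrow experts must be paid for in privacy, one record at a time.

The error term in the lower bound decays slowly, and $n$ and $\varepsilon$ affect the first-order loss only when $\log n$ or $\varepsilon$ is at least of order $d$. Sharper error terms, efficient mechanisms, and the error of a released model at a single noise level are not addressed here.
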